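# Timely Persuasion Beyond Poisson Reporting: When Does a Sender Report Its Rival's Preferred State?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two opposing senders report truthfully on a binary continuous-time Markov chain. The receiver either holds the last report or keeps a default estimate, whichever is better on average. Gundogan and Bastopcu showed that, under Poisson reporting, the leader (the sender favored by the default) does best by staying silent or by spending its whole budget on its preferred state. We solve their Stackelberg game when each sender may time its reports by any causal rule based on the source and private randomness, without seeing the other's reports. For all positive budgets off one threshold curve, we express the value through explicit one-dimensional optimizations. An optimal leader tosses a hidden coin and then either stays silent or reports during evenly spaced visits to a single state. That state can be the one its *rival* prefers. Below the threshold, such reports make the receiver ignore both senders, which no policy without them can guarantee. Against a small rival budget $R_1$, a leader budget of order $R_1^2$ suffices. Apart from ties between regimes, we also determine when competition can benefit the receiver, and we show that unrestricted timing can both create and destroy this benefit.

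## I. Introduction

A sender that cannot lie can still influence a receiver by deciding when to speak. If the receiver holds the last report as its estimate, prompt favorable reports and rare unfavorable ones keep that estimate where the sender wants it. The receiver's protection is that it may disregard the reports [1]. When a second sender has the opposite preference, the natural reply is to send the missing unfavorable reports. With Poisson reporting, no other intervention is useful, and the opposing sender can restrict itself to silence or full-budget intervention [2]. Poisson senders, however, control only rates. This leaves two questions about senders that control the report times themselves. Would one of them ever report the state that its rival prefers? And does the receiver still gain from their competition?

We study these questions in the game of Gundogan and Bastopcu [2]. Sender 1 wants the estimate to be 1, while sender 2 wants it to be 0, the receiver's default. Sender 2 commits first and sender 1 second. The receiver then uses a zero-order-hold (ZOH) estimator if it performs at least as well as the default, which is the participation constraint (PC). We keep the source, utilities, budgets, order of play, and conditional independence of the two report streams. We remove the requirement that these streams be Poisson.

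In remote estimation, signal-dependent sampling can outperform signal-independent sampling [3], but there the sampler serves the receiver. Bayesian persuasion [4] and its dynamic [5] and multi-sender [6], [7] versions have strategic senders that design signals for a Bayesian receiver. Persuasion of a ZOH receiver has been studied for one sender [1], opposing senders [2], and gossip networks [8], in each case with state-dependent rates as the strategies.

Without the PC, our game is a discrete form of the takeover game FlipIt [9], whose budgeted variants include [10]. We borrow the use of evenly spaced moves with a random phase from [9], and the balanced sequences that implement them from Hajek [11]. Lemma 2 below adapts these ideas. Pawlick *et al.* [12] couple periodic FlipIt with a signaling game in which a device decides whether to trust a contested cloud. In our game, either sender can make the other's move, and participation depends on how often the estimate changes. The resulting mixtures of inactivity and concentrated effort resemble the weaker player's strategy in General Lotto games [13].

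The answer to the first question is yes. Reports of state 1 go stale when the source leaves that state, and sender 1 must correct them to keep the receiver listening. The leader can make these corrections unaffordable. We call such truthful reports *false flags*. Theorem 1 gives the value and an optimal leader policy for all positive budgets off one curve. Corollary 1 shows that false flags are necessary below this curve and that the curve follows a square-root law for small budgets. For the second question, Theorem 2 shows that the receiver can gain only if it is optimal for the leader to report in as many visits to state 0 as it can afford. The parameter region in which it gains neither contains nor is contained in the corresponding region of [2].

## II. System Model and Problem Formulation

The source $x(t)\in\{0,1\}$ is a right-continuous Markov chain that leaves state 0 at rate $\lambda>0$ and state 1 at rate $\mu>0$. Its stationary probabilities are $\pi_0=\mu/(\lambda+\mu)$ and $\pi_1=\lambda/(\lambda+\mu)$. The receiver earns $q\in(0,1)$ per unit time while $x=\hat x=0$ and $1-q$ while $x=\hat x=1$. Sender 1 earns one per unit time while $\hat x=1$, and sender 2 while $\hat x=0$. The long-run expected averages are $J_R$, $J_1$, and $J_2=1-J_1$.

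As in [2], we assume $q\pi_0>(1-q)\pi_1$, so that $c_{\min}:=q\mu/(1-q)-\lambda>0$. We write

$$
\rho:=\frac{(1-q)\pi_1}{q\pi_0}=\frac{\lambda}{\lambda+c_{\min}},\qquad \kappa:=1-\rho,\qquad K:=1-\kappa\pi_0=\frac{\pi_1}{q}.
$$

Each sender has a private random seed, and the source and the two seeds are independent. A *policy* $\beta_j$ is any locally finite process of report times adapted to the source and to sender $j$'s seed. A report delivers the current state instantly. Let $M_j^i(T)$ count sender $j$'s reports of state $i$ up to time $T$. Given $R_j>0$, the feasible set $\mathcal B_j$ consists of the policies with

$$
\lim_{T\to\infty}\frac1T\,\mathbb E\left[\frac{M_j^1(T)}{\pi_1}+\frac{M_j^0(T)}{\pi_0}\right]\le R_j. \tag{1}
$$

For Poisson rates $(s_j,c_j)$, this is exactly the budget $s_j+c_j\le R_j$ of [2]. To accommodate nonstationary policies, all long-run averages are taken along one fixed free ultrafilter on the integers $T$. The results do not depend on its choice.

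Before operation, the receiver selects either $\sigma_s$, which starts at 0 and holds the latest report, or $\sigma_d$, which always estimates 0.

### A. Average Utilities and the Participation Constraint

An *$i$-sojourn* is a maximal interval on which $x=i$. *Cycle* $n$ consists of the $n$th 1-sojourn and the following 0-sojourn, and we give both the index $n$. A sender *marks* a sojourn if it reports during it. Under $\sigma_s$, let $y_n$ and $z_n$ be the estimates at the ends of 1-sojourn $n$ and 0-sojourn $n$. They depend only on the marks, and $z_n\le y_n$.

Put $\nu:=\lambda\mu/(\lambda+\mu)$. Let $\langle\cdot\rangle$ denote the limit in $T$ of the average over $n\le\lfloor\nu T\rfloor$, and define

$$
u:=\langle\mathbb Ey_n\rangle,\qquad w:=\langle\mathbb Ez_n\rangle,\qquad f:=u-w.
$$

Thus $f$ is the mean number of changes of the estimate per cycle in each direction. For a given sender, $n_i$ denotes the average probability that it marks an $i$-sojourn.

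**Lemma 1.** *Under $\sigma_s$, we have $J_1=J$ and $J_R=q\pi_0(1+G)$, where*

$$
G:=\rho u-w=f-\kappa u,\qquad J:=\pi_1u+\pi_0w=Ku-\pi_0G. \tag{2}
$$

*The left side of (1) is at least $\mu n_1+\lambda n_0$, with equality if the sender reports at most once per sojourn.*

*Proof.* Cycle lengths are i.i.d. with mean $1/\nu$. Hence the end of cycle $N=\lfloor\nu T\rfloor$ differs from $T$ by $o(T)$ in $L^1$, and the number of cycles begun by time $T$ differs from $N$ by $o(T)$ in $L^1$. Time averages of occupation times and of marks therefore equal $\nu$ times their cycle averages.

In 1-sojourn $n$, the estimate equals 1 from a stopping time onward if $y_n=1$, and never otherwise. By the strong Markov property, the expected time with $x=\hat x=1$ in this sojourn is $\mathbb Ey_n/\mu$. Likewise, the expected time with $x=\hat x=0$ in 0-sojourn $n$ is $(1-\mathbb Ez_n)/\lambda$. The corresponding time fractions are $\pi_1u$ and $\pi_0(1-w)$, which gives the payoffs. The budget claim follows from $\nu/\pi_1=\mu$ and $\nu/\pi_0=\lambda$. ∎

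The PC is therefore $G\ge0$. Since repeated reports within a sojourn can be dropped, sender 1's budget amounts to

$$
\pi_0n_1+\pi_1n_0\le r:=\min\{1,R_1/(\lambda+\mu)\}. \tag{3}
$$

We call the left side its *load*. Sender 1 can mark at most a fraction $a$ of the 1-sojourns, and sender 2 at most a fraction $b_i$ of the $i$-sojourns, where

$$
a:=\min\{1,r/\pi_0\},\qquad b_0:=\min\{1,R_2/\lambda\},\qquad b_1:=\min\{1,R_2/\mu\}.
$$

### B. Stackelberg Game Formulation

Sender 2, the leader, announces $\beta_2$. Sender 1, the follower, then announces $\beta_1$. The seeds remain private. The receiver selects $\sigma_s$ exactly when $G\ge0$, so the follower's value against $\beta_2$ is

$$
\Pi(\beta_2):=\sup_{\beta_1\in\mathcal B_1}J\,\mathbf 1_{\{G\ge0\}}.
$$

**Definition 1.** The value of the game is $V:=\inf_{\beta_2\in\mathcal B_2}\Pi(\beta_2)$. A leader policy is *optimal* if it attains $V$. A pair $(\beta_1,\beta_2)$ is an *equilibrium outcome* if $\beta_2$ is optimal and $\beta_1$ attains $\Pi(\beta_2)$.

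## III. Equilibrium Characterization

We first solve the games in which the follower maximizes a linear payoff without the PC. We then restore the PC through a Lagrange multiplier.

A *schedule* is a policy that chooses the indices of its marked sojourns using only its seed and reports at the start of each. Its marks are independent of the other sender's marks, whatever policy that sender uses. The *balanced state-$i$ schedule of density $\alpha\in(0,1]$* draws $U$ uniformly from $[0,1)$ and marks $i$-sojourn $n$ when $(U+(n-1)\alpha,\,U+n\alpha]$ contains an integer. It misses $k$ given consecutive $i$-sojourns with probability $(1-k\alpha)^+$.

For $p\in[0,1]$, let $\Lambda_i(p)$ be the following feasible leader policy. With probability $p$, the leader is *active* and uses the balanced state-$i$ schedule of density $\min\{1,b_i/p\}$. Otherwise it is silent. The probability that it is active and misses $k$ given consecutive $i$-sojourns is $(p-kb_i)^+$. We set

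$$
H_i(p):=\sum_{k\ge0}(p-kb_i)^+.
$$

This function is convex and piecewise linear, and $H_i(p)\ge p$ with equality for $p\le b_i$.

### A. Sender 1's Best Response

The follower will need only the following *elementary* schedules:

- silence, and the balanced state-1 schedule of density $a$;
- for each state $i$ and $k\ge1$, the *single* schedule, which marks every $k$th $i$-sojourn with a uniform phase;
- the corresponding *paired* schedule, which also marks the sojourn immediately before each of these;
- for each $i$, the *sparse* schedule, which marks the $i$-sojourns whose index is a square.

Let $\mathcal E\subset\mathcal B_1$ consist of the finite mixtures of elementary schedules with load at most $r$.

Let $X$ and $Y$ be independent nonnegative integer random variables with $\mathbb P(X\ge k)=(1-ka)^+$ and $\mathbb P(Y\ge k)=(1-kb_0)^+$. Define

$$
u^\circ:=\mathbb P(X\le Y),\qquad w^\circ:=\mathbb P(X<Y),
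$$

and let $J^\circ$ and $G^\circ$ be the corresponding values in (2).

**Lemma 2.** *The follower's balanced schedule of density $a$ gives $u\ge u^\circ$ and $w\ge w^\circ$ against every $\beta_2\in\mathcal B_2$. The policy $\Lambda_0(1)$ gives $u\le u^\circ$ and $w\le w^\circ$ against every $\beta_1\in\mathcal B_1$.*

*Proof.* By the union bound, a sender marks at least one of $k$ consecutive $i$-sojourns with average probability at most $\min\{1,kn_i\}$.

Under the follower's balanced schedule and for large $n$, its latest mark up to cycle $n$ has index $n-k$ with probability $\mathbb P(X=k)$. Then $y_n=1$ if the leader misses 0-sojourns $n-k,\dots,n-1$, and $z_n=1$ if it also misses 0-sojourn $n$. These events have average probabilities at least $\mathbb P(Y\ge k)$ and $\mathbb P(Y\ge k+1)$. Independence gives the first claim.

Under $\Lambda_0(1)$ and for large $n$, the number of 0-sojourns completed since the leader's last marked one is distributed as $Y$. If this number is $k$ at the end of 1-sojourn $n$, then $y_n=1$ requires a follower mark in one of the last $k+1$ 1-sojourns. If it is $k$ at the end of 0-sojourn $n$, then $z_n=1$ requires one in the last $k$. The average probabilities are at most $\mathbb P(X\le k)$ and $\mathbb P(X<k)$, which gives the second claim. ∎

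The PC also rewards the follower for changes of the estimate. The next lemma solves the resulting game. Write $v_0:=u$ and $v_1:=1-w$, and for $d,\gamma\ge0$ define

$$
\ell_i(d,\gamma,p):=d(1-p)+r\max\left\{dH_i(p)+\gamma,\ \frac{dH_i(p)+\gamma p}{\pi_i}\right\}. \tag{4}
$$

**Lemma 3.** *Let $i\in\{0,1\}$ and $d,\gamma\ge0$.*

1. *Against $\Lambda_i(p)$, every $\beta_1\in\mathcal B_1$ satisfies $dv_i+\gamma f\le\ell_i(d,\gamma,p)$.*
2. *Against every $\beta_2\in\mathcal B_2$, we have $\sup_{\mathcal E}(dv_i+\gamma f)\ge\min_{p\in[0,1]}\ell_i(d,\gamma,p)$.*

*Proof.* We treat $i=0$ by an argument valid for either initial estimate. Exchanging the states then gives $i=1$. Write $H=H_0(p)$.

*Part 1.* Let $n_0,n_1$ be the follower's marking frequencies, and put $n':=\min\{n_0,n_1\}$. If the leader is silent, then $u\le1$ and $f\le n'$. If it is active, then $f\le n_1$. In that case, for large $n$, the event $y_n=1$ requires a follower mark in some 1-sojourn $n-k$ and no leader mark in the $k$ intervening 0-sojourns. Summing over $k$ yields

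$$
u\le1-p+Hn_1,\qquad f\le pn_1+(1-p)n'.
$$

Therefore

$$
du+\gamma f\le d(1-p)+(dH+\gamma)n'+(dH+\gamma p)(n_1-n').
$$

The claim follows because (3) implies $n'+\pi_0(n_1-n')\le r$.

*Part 2.* Deleting the leader's state-1 reports cannot raise the estimate at any time or increase its number of changes. We may therefore assume that there are none. Let $S_k$ be the average probability that the leader misses $k$ consecutive 0-sojourns. Then $S_0=1$, the sequence is nonincreasing, and $S_k\ge1-kb_0$. Put $C_k:=\sum_{j<k}S_j$.

The single state-1 schedule of period $k$ has $u=C_k/k$, $f=(1-S_k)/k$, and load $\pi_0/k$. The paired schedule has the same $u$, with $f=1/k$ and load $1/k$.

Let $W(t)$ be the supremum of $du+\gamma f$ over finite mixtures of elementary schedules with load at most $t$. It is bounded, concave, and nondecreasing on $[0,\infty)$. Since $r>0$, there are $\theta\ge0$ and $\omega\ge W(0)\ge0$ such that $W(t)\le\omega+\theta t$, with equality at $t=r$. Applying this to the two schedules gives, for every $k\ge1$,

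$$
\theta\ge\max\left\{dC_k-\omega k+\gamma,\ \frac{dC_k-\omega k+\gamma(1-S_k)}{\pi_0}\right\}. \tag{5}
$$

If $\omega\ge d$, take $k=1$. Since $r\le1$,

$$
W(r)\ge\omega+r(d-\omega+\gamma)\ge d+r\gamma=\ell_0(d,\gamma,0).
$$

If $\omega<d$, put $p:=1-\omega/d\in(0,1]$, so that $dC_k-\omega k=d\sum_{j<k}(S_j-1+p)$. Suppose that $S_k\le1-p$ for some $k$, and take the first such $k$. Then $1-S_k\ge p$ and

$$
\sum_{j<k}(S_j-1+p)=\sum_{j\ge0}(S_j-1+p)^+\ge H_0(p).
$$

If there is no such $k$, all terms are positive and (5) bounds their sum. Hence $S_k\to1-p$, and the same two inequalities hold in the limit $k\to\infty$. In either case, (5) gives $W(r)=d(1-p)+r\theta\ge\ell_0(d,\gamma,p)$. ∎

The lemma explains the hidden coin. An active leader reverses the follower's reports and so supplies changes of the estimate for free. The possibility that the leader is silent forces the follower to pay for these changes itself.

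### B. Sender 2's Optimal Policy

The function $D(p):=\kappa\pi_0H_1(p)-\rho(\pi_1-p)$ is strictly increasing and has a unique zero $p_*\in(0,\pi_1)$. Define

$$
g(p):=\frac{\kappa p}{\rho+\kappa H_1(p)},\qquad r_0:=\max_{0\le p\le p_*}g(p),
$$

and

$$
\Phi_0(p):=K\,\frac{(1-p)\,(\pi_0-p+rH_0(p))}{\pi_0-p+\kappa\pi_1H_0(p)},\qquad V_0:=\min_{0\le p\le\pi_0}\Phi_0(p),
$$

$$
\Phi_1(p):=K\,\frac{r(1-p)H_1(p)-p(\pi_1-p)}{D(p)},\qquad V_1:=\min_{p_*<p\le\pi_1}\Phi_1(p).
$$

We use $V_1$ only when $r>r_0$. At $p_*$, the numerator in $\Phi_1$ equals $\pi_0H_1(\rho+\kappa H_1)(r-g(p_*))/\rho$, which is then positive. Thus $\Phi_1\to+\infty$ as $p\downarrow p_*$, and the minimum is attained.

**Theorem 1.** *Let $R_1,R_2>0$.*

1. *If $r<r_0$, then $V=0$. Every $\Lambda_1(p)$ with $p\le p_*$ and $g(p)>r$ is optimal, and against it the PC fails for every follower policy.*
2. *If $r>r_0$, then*

$$
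V=\min\{J^\circ,V_0,V_1\}>0. \tag{6}
$$

*According to which term attains (6), an optimal policy is $\Lambda_0(1)$, or $\Lambda_0(p)$ with $p$ minimizing $\Phi_0$, or $\Lambda_1(p)$ with $p$ minimizing $\Phi_1$. The follower has a best response to this policy in $\mathcal E$, so an equilibrium outcome exists.*

We make no claim on the curve $r=r_0$, and optimal policies need not be unique.

*Proof.* **Step 1: feasibility of the PC.** We have $G=\kappa v_1+\rho f-\kappa$. Put $\delta(p):=\ell_1(\kappa,\rho,p)-\kappa$. For these weights, the second entry of the maximum in (4) minus the first is $D(p)/\pi_1$. Hence

$$
\delta(p)=\begin{cases}(\rho+\kappa H_1(p))\,(r-g(p)),&p\le p_*,\\[2pt] p\left[r\,(\kappa H_1(p)/p+\rho)/\pi_1-\kappa\right],&p\ge p_*.\end{cases}
$$

By Lemma 3, $\Lambda_1(p)$ forces $G\le\delta(p)$, which proves Part 1.

Now let $r>r_0$. Then $\delta>0$ on $[0,p_*]$. Since $H_1(p)/p$ is nondecreasing, $\delta>0$ on $[p_*,1]$ as well. By Lemma 3, against every leader policy some member of $\mathcal E$ has $G>0$, and therefore $J>0$.

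**Step 2: the upper bound.** For a multiplier $\eta\ge0$, (2) gives

$$
J+\eta G=\begin{cases}(\pi_1+\eta\rho)u+(\pi_0-\eta)w,&0\le\eta\le\pi_0,\\ (1-\eta\kappa)v_0+(\eta-\pi_0)f,&\pi_0\le\eta\le1/\kappa,\\ (\eta\kappa-1)(v_1-1)+(\pi_1+\eta\rho)f,&\eta\ge1/\kappa.\end{cases} \tag{7}
$$

On the second range, the weights $(d,\gamma)=(1-\eta\kappa,\eta-\pi_0)$ run over the nonnegative pairs with $d+\kappa\gamma=K$. There we put $h_0(\eta,p):=\ell_0(d,\gamma,p)$. On the third range, $(d,\gamma)=(\eta\kappa-1,\pi_1+\eta\rho)$ runs over the nonnegative pairs with $\kappa\gamma-\rho d=K$. There we put $h_1(\eta,p):=\ell_1(d,\gamma,p)-d$.

For fixed $p$, each $h_i$ is the maximum of two affine functions of $\eta$, which cross when $\pi_{1-i}\,dH_i(p)=\gamma(\pi_i-p)$. For $i=0$, a crossing exists exactly when $p\le\pi_0$. For $i=1$, it exists exactly when $p_*<p\le\pi_1$. The respective weights are

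$$
(d,\gamma)=\frac{K\,(\pi_0-p,\ \pi_1H_0(p))}{\pi_0-p+\kappa\pi_1H_0(p)},\qquad (d,\gamma)=\frac{K\,(\pi_1-p,\ \pi_0H_1(p))}{D(p)}.
$$

Substitution gives $h_i=\Phi_i(p)$ at the crossing. By Lemma 3, every response to $\Lambda_i(p)$ that meets the PC has $J\le J+\eta G\le\Phi_i(p)$, and such responses exist by Step 1. Thus $\Pi(\Lambda_i(p))\le\Phi_i(p)$. Lemma 2 gives $\Pi(\Lambda_0(1))\le J^\circ$.

**Step 3: the lower bound.** Fix any $\beta_2\in\mathcal B_2$. The pairs $(J,G)$ obtainable in $\mathcal E$ form a bounded convex set containing a point with $G>0$. By Lagrange duality under Slater's condition, there is $\eta\ge0$ with

$$
\sup\{J:\beta_1\in\mathcal E,\ G\ge0\}=L(\eta):=\sup_{\mathcal E}(J+\eta G). \tag{8}
$$

If $\eta\le\pi_0$, then (7) and Lemma 2 give $L(\eta)\ge J^\circ+\eta G^\circ\ge\min\{J^\circ,Ku^\circ\}$.

On the other two ranges, Lemma 3 gives $L(\eta)\ge h_i(\eta,p)$ for some $p$. The function $h_1(\cdot,p)$ has asymptotic slope $\delta(p)>0$. Hence each $h_i(\cdot,p)$ attains its minimum at its crossing or at a finite endpoint. We bound these values in turn.

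- At a crossing, $h_i=\Phi_i(p)\ge V_i$.
- At $\eta=1/\kappa$, we have $d=0$ and $h_i\ge rK/\kappa=\Phi_0(\pi_0)\ge V_0$.
- At $\eta=\pi_0$, the number $h_0$ bounds $Ku$ for every response to $\Lambda_0(p)$, so $h_0\ge Ku^\circ$ by Lemma 2.

Consequently, $L(\eta)\ge\min\{J^\circ,Ku^\circ,V_0\}$ for $\eta\le1/\kappa$, and $L(\eta)\ge\min\{V_0,V_1\}$ for $\eta\ge1/\kappa$.

**Step 4: removing $Ku^\circ$.** Since $Ku^\circ=J^\circ+\pi_0G^\circ$, it suffices to prove

$$
G^\circ\le0\quad\Longrightarrow\quad V_0\le Ku^\circ\le J^\circ. \tag{9}
$$

If $a=1$, then $Ku^\circ=K=\Phi_0(0)\ge V_0$. Otherwise $a=r/\pi_0$. Put $m:=\lfloor1/a\rfloor$ and $p:=\min\{1,mb_0\}$. The variable $X$ has mass $a$ at each of $0,\dots,m-1$ and mass $1-ma$ at $m$. Hence

$$
u^\circ=1-p+aH_0(p),\qquad u^\circ-w^\circ=\mathbb P(X=Y)\ge a\,\mathbb P(Y<m)=ap.
$$

The affine piece of $h_0(\cdot,p)$ given by the second entry in (4) is therefore $du^\circ+\gamma ap$. It equals $Ku^\circ$ at $\eta=\pi_0$ and has slope $ap-\kappa u^\circ\le G^\circ\le0$. It coincides with $h_0$ up to the crossing, or up to $1/\kappa$ if there is none. At that point $h_0\ge V_0$, which proves (9) and hence the formula in (6). The stated policies attain it by Step 2, and it is positive by Step 1.

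**Step 5: existence of a best response.** Against $\Lambda_i(p)$, the triples $(u,w,\text{load})$ of the single and paired schedules converge, as $k\to\infty$, to the triple of the sparse schedule for the same state. Indeed, in the limit the load is zero, and the estimate equals $i$ if the leader is active and the follower's scheduled state otherwise. The elementary triples thus form a compact subset of $\mathbb R^3$, whose convex hull is compact. The left side of (8) is therefore attained. It is at least $V$, so against the optimal policy its maximizer is a best response. ∎

The theorem shows that false flags can be optimal. We next show that they can be indispensable and cheap. Let $R_1^{\rm crit}:=(\lambda+\mu)r_0$.

**Corollary 1.** *Every leader policy without state-1 reports has $\Pi\ge\min\{J^\circ,V_0\}>0$. Hence, if $0<R_1<R_1^{\rm crit}$, every optimal leader policy reports state 1 with positive probability. Moreover, $R_1^{\rm crit}\le\lambda\kappa$, with equality if $R_2\ge\mu\pi_1$. For fixed $\lambda,\mu,q$ and $R_2\downarrow0$,*

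$$
R_1^{\rm crit}\sim C\sqrt{2c_{\min}R_2},\qquad C=\begin{cases}1,&\lambda\le\mu,\\ \dfrac{\lambda+\mu}{2\sqrt{\lambda\mu}},&\lambda>\mu.\end{cases} \tag{10}
$$

*Proof.* Suppose that the leader never reports state 1. Let the follower mark every sojourn with probability $r$ and otherwise stay silent. Then $u=r$, $w=0$, and $G=\rho r>0$, so (8) applies. For $\eta\ge1/\kappa$, this policy gives $L(\eta)\ge r(\pi_1+\eta\rho)\ge rK/\kappa\ge V_0$. For $\eta\le1/\kappa$, Steps 3 and 4 give $L(\eta)\ge\min\{J^\circ,V_0\}$ without using $r>r_0$. Both $J^\circ$ and $V_0$ are positive by their definitions.

For $0<p\le p_*$, we have $\rho+\kappa H_1\ge(\kappa H_1+\rho p)/\pi_1\ge p/\pi_1$. Thus $g(p)\le\kappa\pi_1$, with equality at $p_*$ if $b_1\ge\pi_1$. In particular, $r_0<1$, so $R_1<R_1^{\rm crit}$ is equivalent to $r<r_0$, where $V=0$.

Comparison with an integral gives $p^2/(2b_1)\le H_1(p)\le p^2/(2b_1)+p$. With $p=t\sqrt{2b_1}$ and $b_1\downarrow0$, it follows that $H_1\to t^2$ uniformly for bounded $t$. The equation $D(p_*)=0$ then gives $p_*/\sqrt{2b_1}\to t_*:=\sqrt{\rho\pi_1/(\kappa\pi_0)}$. Hence

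$$
\frac{r_0}{\sqrt{2b_1}}\to\max_{0\le t\le t_*}\frac{\kappa t}{\rho+\kappa t^2}.
$$

The maximizer is $\min\{t_*,\sqrt{\rho/\kappa}\}$. Substituting it, together with $\kappa/\rho=c_{\min}/\lambda$ and $b_1=R_2/\mu$, gives (10). ∎

Under Poisson reporting, a follower with $R_1\le c_{\min}$ earns nothing against silence [2]. Here any positive budget persuades against silence, as the next result quantifies.

**Corollary 2.** *Silence gives $\Pi=K\min\{1,r/\kappa\}$. Let $R_1,R_2>0$ and $r\ne r_0$.*

1. *If $r<\kappa$, silence is optimal if and only if $J^\circ\ge Kr/\kappa$, $g(p)\le r$ on $[0,\pi_1]$, and $r(1-\kappa H_0(p))\le\kappa(1-p)$ on $[0,\pi_0]$.*
2. *If $r\ge\kappa$, silence is optimal if and only if $R_1\ge\mu+\lambda\kappa$ and $R_2\le\lambda\kappa$.*

*Proof.* Against silence, $f\le\min\{n_0,n_1\}\le r$. Under the PC, (2) therefore gives

$$
J\le K\min\{1,r/\kappa\}-\pi_0G. \tag{11}
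$$

Consider the balanced state-1 schedule of density $\kappa$, with the preceding 0-sojourns also marked. It has $u=1$, $f=\kappa$, and load $\kappa$. Using it with probability $\min\{1,r/\kappa\}$, and otherwise staying silent, attains (11) with $G=0$.

Direct expansion shows that $\Phi_0(p)-Kr/\kappa$ and $\Phi_1(p)-Kr/\kappa$ have the respective signs of

$$
(\pi_0-p)\bigl[\kappa(1-p)-r(1-\kappa H_0(p))\bigr]\quad\text{and}\quad(\pi_1-p)(r-g(p)).
$$

Part 1 follows from Theorem 1 and continuity.

If $r\ge\kappa$, then $g<r$ on $[0,\pi_1]$, so $r>r_0$ and $V_1\ge K$. The difference $\Phi_0(p)-K$ has the sign of

$$
H_0(p)\,[r(1-p)-\kappa\pi_1]-p(\pi_0-p).
$$

If $r<\pi_0+\kappa\pi_1$, this is negative for small $p>0$. Otherwise, the bracket is at least $\pi_0-p$, so $V_0=K$. In that case $a=1$ and $J^\circ=1-\pi_0b_0$, which is at least $K$ exactly when $b_0\le\kappa$. ∎

In particular, for $(\lambda+\mu)\kappa\le R_1<\mu+\lambda\kappa$, the leader strictly prefers to intervene however small its positive budget is. In [2], silence is optimal whenever $R_2\le c_{\min}$.

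## IV. Receiver Benefit from Competition

The benchmark is a single sender with sender 1's preferences and budget $R_1+R_2$. By (11), all its optimal policies have $G=0$, so the receiver obtains its default utility $q\pi_0$.

**Theorem 2.** *Let $R_1,R_2>0$.*

1. *If $r<r_0$, or if $r>r_0$ and $J^\circ>\min\{V_0,V_1\}$, every equilibrium outcome gives the receiver $q\pi_0$.*
2. *If $r>r_0$ and $J^\circ<\min\{V_0,V_1\}$, then $\Lambda_0(1)$ is optimal, and every best response to it gives the receiver $q\pi_0(1+G^\circ)>q\pi_0$.*

*Proof.* If $r<r_0$, the follower earns zero. Either the receiver selects $\sigma_d$, or $u=w=0$. In both cases it obtains $q\pi_0$.

If $r>r_0$, an equilibrium outcome has $J=V>0$ and $G\ge0$. The duality argument in (8) also applies to $\mathcal B_1$, which is closed under mixing. It gives $\eta\ge0$ with $V=\sup_{\mathcal B_1}(J+\eta G)$ against the equilibrium leader policy. If the outcome has $G>0$, then $\eta=0$, and Lemma 2 gives $V\ge J^\circ$. Together with (6), this proves Part 1.

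In Part 2, $\Lambda_0(1)$ is optimal by Theorem 1, and (9) forces $G^\circ>0$. A best response has $J=J^\circ$. Lemma 2 gives $u\le u^\circ$ and $w\le w^\circ$, so both are equalities and $G=G^\circ$. ∎

For example, suppose that $R_1\ge\mu+\lambda\kappa$. By the proof of Corollary 2, the receiver gains nothing if $R_2<\lambda\kappa$. If $R_2>\lambda\kappa$, it gains $q\pi_0(b_0-\kappa)$ under $\Lambda_0(1)$. This threshold, $\lambda\kappa=\lambda c_{\min}/(\lambda+c_{\min})$, lies strictly below the Poisson threshold, which exceeds $c_{\min}$ [2, Theorems 1 and 2].

## V. Numerical Results

We first take the parameters of [2]: $\lambda=2$, $\mu=3$, and $q=0.5$. Then $c_{\min}=1$, $\kappa=1/3$, $K=0.8$, and $q\pi_0=0.3$. Table I evaluates Theorems 1 and 2 at five budget pairs. In the Poisson game, silence is optimal and the receiver obtains $0.3$ at all five.

**Table I.** Equilibrium outcomes under unrestricted timing.

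| $(R_1,R_2)$ | Optimal leader policy | $J_1$ against silence | Equilibrium $J_1$ | $J_R$ |
|---|---|---|---|---|
| $(0.5,\,0.3)$ | false flags, $\Lambda_1(0.25)$ | 0.24 | 0 | 0.3 |
| $(0.6,\,0.3)$ | false flags, $\Lambda_1(p)$, $p\approx0.354$ | 0.288 | 0.2835 | 0.3 |
| $(1,\,0.3)$ | silence | 0.48 | 0.48 | 0.3 |
| $(2,\,0.5)$ | randomized state-0 reports, $\Lambda_0(0.25)$ | 0.8 | 0.7043 | 0.3 |
| $(2,\,1)$ | full intervention, $\Lambda_0(1)$ | 0.8 | 0.5333 | 0.3667 |

In the first row, $R_1^{\rm crit}=49/94$. With probability $1/4$, the leader reports in two of every five 1-sojourns, and otherwise it stays silent. The receiver then ignores the reports whatever the follower does. Without state-1 reports, the leader could not hold the follower below $0.24$. The second row shows that false flags can remain strictly useful when the receiver does participate.

The last row shows that unrestricted timing can create a receiver benefit. It can also remove one. Take $\lambda=9$, $\mu=1$, $q=19/21$, $R_1=1$, and $R_2=9/8$. The Poisson intervention threshold of [2, Theorem 1] equals $1$, so the receiver strictly gains in that game. Here, however, $r=0.1>r_0$ and

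$$
V_0\le\Phi_0(0.03)\approx0.9862<0.9875=J^\circ.
$$

By Theorem 2, every equilibrium outcome leaves the receiver at its default utility.

## VI. Conclusion

We solved timely persuasion of a ZOH receiver by two opposing senders that use arbitrary causal, privately randomized report times, for all positive budgets off one threshold curve. The leader needs only a hidden coin and a balanced schedule for one state. Against a sufficiently weak follower, it must report the follower's preferred state, and for small budgets a quadratically smaller budget prevents persuasion altogether. The receiver can gain only when full intervention is optimal, and the richer policies can move the game into or out of that regime. Our analysis relies on neither sender seeing the other's reports. The game with publicly observed reports remains open.
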